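\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[many]{tcolorbox}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtcolorbox{claimbox}{colback=blue!10,boxrule=0pt,sharp corners}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{Space Quantization Has a Sharp Rate,\\ Holds for Gated Layers, and Fails for Tanh Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Permutation symmetry and weight decay can force the neurons of a wide layer onto a few points. Ziyin, Xu, Poggio and Chuang proved that a global minimum with weight decay $\gamma$ has $m=O(\gamma^{-(q+1)/(2\alpha)})$ distinct neurons if the loss is flat to order $q$ where two neurons meet, with a constant that decays as $m^{-\alpha}$. We determine the optimal dimension-free form of this theorem, up to a constant factor, for every $q>1$. The denominator $2\alpha$ improves to $2\alpha+q-1$ for $q\le2$, to $2\alpha+3q-5$ for $2\le q\le3$, and to $2\alpha+q+1$ for $q\ge3$, with explicit logarithmic corrections at $q=2$ and $q=3$. In particular, the constant need not decay at all. We also address their Space Quantization Conjecture, which drops the flatness assumption. We prove it at all local minima of gated layers such as SwiGLU, and we show that its width-independent form is false for tanh layers.
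\end{abstract}

\section{Introduction}

A trained layer often contains far fewer different neurons than its width allows. Ziyin, Xu, Poggio and Chuang \cite{zxpc} attribute this to permutation symmetry combined with regularization. Their Space Quantization Conjecture says that nonidentical neurons of a trained layer are separated by a power of the regularization strength, so that their number is bounded independently of the width. The theorem they prove in its support \cite[Appendix B.2]{zxpc} concerns losses that are flat to order $q$ where two neurons meet, with flatness constant $K_0m^{-\alpha}$. It bounds the number $m$ of distinct neurons at a global minimum with weight decay $\gamma$ by
\begin{equation}\label{eq:old}
m\le C\gamma^{-\frac{q+1}{2\alpha}} .
\end{equation}
This bound depends on neither the sample size nor the dimension of a neuron. We are not aware of any later improvement of its exponent. Our main result is the following.

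\begin{claimbox}
\textbf{Main result:} For every $q>1$ and $\alpha>0$, the exponent in \eqref{eq:old} can be lowered. Table~\ref{tab:rates} gives the optimal dimension-free rate, up to a constant factor. The rate remains finite at $\alpha=0$.
\end{claimbox}

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{c|cc}
\hline
Order of flatness & Merging cost $H_q(m)$ & Largest number of distinct neurons\\
\hline
$1<q<2$ & $m$ & $\gamma^{-(q+1)/(2\alpha+q-1)}$\\
$q=2$ & $m/\log^2m$ & $\big(\gamma^{3}\log^4(1/\gamma)\big)^{-1/(2\alpha+1)}$\\
$2<q<3$ & $m^{3-q}$ & $\gamma^{-(q+1)/(2\alpha+3q-5)}$\\
$q=3$ & $\log m$ & $\big(\gamma^{-2}\log(1/\gamma)\big)^{1/(\alpha+2)}$\\
$q>3$ & $1$ & $\gamma^{-(q+1)/(2\alpha+q+1)}$\\
\hline
\end{tabular}
\caption{\small Optimal rates as $\gamma\to0$, for $\alpha\ge0$. Each entry is both an upper and a lower bound, up to constants. At $\alpha=1$ the new exponent never exceeds $1$, whereas \eqref{eq:old} gives $(q+1)/2$.}
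\label{tab:rates}
\end{table}

Flatness is a strong assumption, so we also study the conjecture for concrete architectures. Altogether we treat three cases:
\begin{itemize}[noitemsep,topsep=0pt,leftmargin=14pt]
\item \textbf{Flat losses} are quantized at the rates of Table~\ref{tab:rates} (Section~\ref{sec:flat});
\item \textbf{Gated layers} satisfy the conjecture at every local minimum, with no flatness assumption (Section~\ref{sec:gated});
\item \textbf{Tanh layers} can violate it at every global minimum (Section~\ref{sec:tanh}).
\end{itemize}
Section~\ref{sec:setup} fixes the definitions, and Section~\ref{sec:outlook} describes the limits of the results. Formal statements and complete proofs are in the appendix.

\section{Permutation Symmetry and Flat Losses}\label{sec:setup}

A layer of width $k$ has parameters $\theta=(\theta_1,\dots,\theta_k)$, where $\theta_i\in\R^n$ collects the weights of neuron $i$. The objective is
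\[
\ell(\theta)=\ell_0(\theta)+\gamma\|\theta\|^2,\qquad\gamma>0 .
\]
We write $\nabla_i$ for the gradient in $\theta_i$, and $m(\theta)$ for the number of distinct vectors among $\theta_1,\dots,\theta_k$. This is the quantity counted in the proof of \eqref{eq:old}.

\begin{definition}
Let $q>1$. A loss $\ell_0$ is $(q,K)$-flat if it is $C^1$, is invariant under permutations of the neurons, and satisfies, for all $\theta,i,j$,
\begin{equation}\label{eq:flat}
\|\nabla_i\ell_0(\theta)-\nabla_j\ell_0(\theta)\|\le K\|\theta_i-\theta_j\|^q .
\end{equation}
It has budget $B$ if $\ell_0(0)-\inf\ell_0\le B$.
\end{definition}

Up to a factor $2^q$ in $K$, this is the assumption of Ref.~\cite{zxpc}.\footnote{It is written there as $\|\nabla_\xi\ell_0(\dots,\theta_i+\xi,\dots,\theta_j-\xi,\dots)\|\le K\|\xi\|^q$ and is used at base points with $\theta_i=\theta_j$, which is how we read it. Imposed at all base points, it would make $\ell_0$ a function of $\sum_i\theta_i$ alone.} The next quantity determines the optimal rate.

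\begin{definition}
The merging cost is $H_q(m)=\sum_{t=1}^m\lambda_q(t)$, where
\[
\lambda_q(t)=\begin{cases}1,&1<q<2,\\ (\log_2 2t)^{-2},&q=2,\\ t^{2-q},&q>2.\end{cases}
\]
\end{definition}

\paragraph{Example:} An ordinary layer has a loss of the form $\ell_0=F(\sum_i\phi(\theta_i))$, where $\phi$ maps a neuron to its output function. Then $\nabla_i\ell_0=\nabla U(\theta_i)$ with $U=\langle\nabla F,\phi(\cdot)\rangle$. Flatness requires the Hessian of $U$ to vanish at every repeated neuron, which it usually does not. Sections~\ref{sec:gated} and~\ref{sec:tanh} therefore need separate arguments.

\section{Flat Losses Are Quantized at a Sharp Rate}\label{sec:flat}

Weight decay is known to favor identical neurons \cite{ziyin}. The proof of \eqref{eq:old} makes this quantitative by merging two neurons, deducing a minimal distance, and packing balls. Related finiteness results hold for mildly repulsive interaction energies \cite{cfp}. The optimal rate comes from moving many neurons together.

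\begin{theorem}\label{thm:flat}
(Informal) Among $(q,K)$-flat losses with budget $B$, of any width and dimension, the largest number of distinct neurons at a global minimum is, up to a constant factor, the value of $m$ at which
\[
(\gamma m)^{\frac{q+1}2}=KB^{\frac{q-1}2}H_q(m).
\]
\end{theorem}

Substituting $K=K_0m^{-\alpha}$ gives Table~\ref{tab:rates}.

\paragraph{Mechanism:} Condition \eqref{eq:flat} makes it cheap to stretch a dense chain of neurons. A cluster of $t$ identical neurons can spread into such a chain, reach a neuron at distance $R$, and contract with it. The loss $\ell_0$ changes by only $O(K\lambda_q(t)R^{q+1})$. Growing one cluster until it has absorbed $m$ neurons thus costs $O(KH_q(m)R^{q+1})$, and it saves about $\gamma mR^2$ in weight decay. At $q=2$, large clusters begin to absorb more cheaply than small ones. Beyond $q=3$, the total cost is bounded.

For the lower bound we construct a flat loss that charges $H_q(m)$ for any such collapse. Its main ingredient is a smoothed maximum whose gradient is nearly equal on nearby coordinates. Smoothing the maximum by a regularizer on the simplex, including regularizers that tie coordinates together, follows Ref.~\cite{nb}. Tsallis-type regularizers are used in this way in Ref.~\cite{pnm}. We tune a combination of the two to the exponent $q$.

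\paragraph{A Transition in the Width} The same mechanism shows that for $q\ge2$ and fixed $K,B,\gamma$, all neurons coincide at every global minimum once the layer is wide enough. For $q<2$, the extremal count is attained at every larger width as well.

\section{Gating Enforces Quantization}\label{sec:gated}

Width-independent counts for concrete networks usually depend on the number of training samples \cite{savarese,ddb,jacot}. A recent bound for two-layer analytic networks depends on the sample size and the input dimension, and it assumes a nondegeneracy condition \cite[Proposition 3.4]{tc}. Gated layers admit bounds with none of these restrictions. A gated neuron $\theta_i=(u_i,v_i,w_i)$ maps its input $h$ to
\begin{equation}\label{eq:glu}
\phi_i=u_i\,(v_i\cdot h)\,\sigma(w_i\cdot h),\qquad\sigma(0)=0 .
\end{equation}
This covers SwiGLU, GEGLU and bilinear layers \cite{shazeer}.

\begin{theorem}\label{thm:gated}
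(Informal) At every local minimum of bounded loss, nonidentical neurons of a gated layer are at distance $\Omega(\gamma^4)$, and $O(\gamma^{-5/3})$ neurons are nonzero. At global minima the count is $O(\gamma^{-3/2})$, which is optimal.
\end{theorem}

The reason is that the output of a gated neuron can be handed to a nearby neuron at no cost in $\|u\|^2+\|v\|^2$, after which its gate weights $w$ can be discarded. Weight decay therefore acts as a concave penalty. This effect is known for products of three or more factors \cite{savarese}. Concave penalties are known to bound nonzero coefficients from below \cite{cxy} and to give finitely supported networks \cite{pp}. Our proof adapts these ideas to gates that are not homogeneous, and it also yields the conjectured separation.

\section{Symmetry Alone Does Not Enforce Quantization}\label{sec:tanh}

The conjecture is stated for every permutation-symmetric layer. It fails already when a two-layer tanh network learns the identity map of the plane.

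\begin{theorem}\label{thm:tanh}
(Informal) There is a fixed regression task such that, for each $0<\gamma<1/2$ and all large $k$, every global minimum of a tanh layer of width $k$ has $k$ distinct neurons, all within $O(k^{-1/2})$ of one another.
\end{theorem}

Thus neither the separation nor the count can be bounded independently of the width. A tanh neuron is most efficient when it is small, so the optimum shares the work among all $k$ neurons. Their nonlinear errors cancel best when their directions differ. The last step of the proof is a standard Fej\'er-kernel argument for power sums (see Ref.~\cite{montgomery}).

\section{Outlook and Alternative Views}\label{sec:outlook}

We have found the optimal dimension-free form of \eqref{eq:old} for $q>1$, and we have shown that without flatness, quantization depends on the architecture. Three reservations apply.

\paragraph{A fixed dimension may allow better rates:} Theorem~\ref{thm:flat} is optimal among bounds that are uniform in $n$, as \eqref{eq:old} is. The extremal losses have $n=m$, and they are not losses of standard networks. We do not determine the optimal exponent for fixed $n$.

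\paragraph{Depth may enter through the constants:} Theorem~\ref{thm:gated} treats one layer with the rest of the network held fixed. Its constants involve the moments of the layer input and the smoothness of the downstream loss, and in a deep network these can depend on $\gamma$. We do not claim that the exponents $4$ and $5/3$ are optimal.

\paragraph{Weaker forms of the conjecture may survive:} Theorem~\ref{thm:tanh} uses a population loss. It does not exclude bounds that depend on the sample size or the width, and it does not address regularization by gradient noise.

\appendix
\section{Theory}

\subsection{Formal Statement of Theorem~\ref{thm:flat}}

In Sections A.1--A.3, the positive constants $c,C,C_1$ depend only on $q$.

\begin{theorem}\label{thm:flatformal}
Let $q>1$, let $K,B,\gamma>0$, let $m\ge2$ be an integer, and put
\[
X=\frac{(\gamma m)^{(q+1)/2}}{KB^{(q-1)/2}H_q(m)} .
\]
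\begin{enumerate}[noitemsep,topsep=0pt,leftmargin=14pt]
\item Let $\ell_0$ be $(q,K)$-flat with budget $B$, for any $n$ and $k$. If a global minimum $\theta$ of $\ell$ has $m(\theta)=m$, then $X\le C$.
\item If $q\ge2$, there is $k_0=k_0(q,K,B,\gamma)$ such that, for every such loss with $k\ge k_0$, every global minimum has $m(\theta)=1$.
\item If $X\le c$, there is a $(q,K)$-flat loss with budget $B$ and $n=k=m$ for which global minima exist and all satisfy $m(\theta)>m/2$. If $q<2$, the same holds at every width $k\ge m$.
\end{enumerate}
\end{theorem}

Table~\ref{tab:rates} follows by setting $K=K_0m^{-\alpha}$ and solving $X\asymp1$. For $k=m$, the loss in part 3 obeys the scaling assumption of Ref.~\cite{zxpc}, because $K_0m^{-\alpha}\le K_0m(\theta)^{-\alpha}$.

\subsection{The Upper Bound}

A \emph{cluster} is any set of indices whose neurons are equal. To \emph{merge} a set of neurons is to replace each by their mean, leaving the other neurons fixed. The \emph{cost} of a move is the absolute change in $\ell_0$.

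\begin{lemma}\label{lem:merge}
Let $\ell_0$ be $(q,K)$-flat.
\begin{enumerate}[label=(\roman*),noitemsep,topsep=0pt]
\item Merging two disjoint clusters of total size $N$ at distance $R$ costs at most $2^qKN^{2-q}R^{q+1}$.
\item Merging a cluster of size $t$ with one further neuron at distance $R$ costs at most $CK\lambda_q(t)R^{q+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $e$ be a unit vector, and place $N$ neurons at $z+(j-\frac{N+1}2)se$ for $1\le j\le N$. Summation by parts and \eqref{eq:flat} give
\[
\Big|\frac{d\ell_0}{ds}\Big|=\Big|\sum_{j=1}^{N-1}\frac{j(N-j)}2\,e\cdot(\nabla_{j+1}\ell_0-\nabla_j\ell_0)\Big|\le\frac{N^3}{12}Ks^q .
\]
So spreading a cluster of size $N$ into a progression of spacing $g$ costs at most $KN^3g^{q+1}/24$, and the same holds for the reverse move.

Let the two clusters have sizes $N_1+N_2=N$. Spread both along the line through them, with $g=2R/N$. The gap between the two progressions is $R-(N-2)g/2=g$, so together they form one progression, which we contract. The total cost is at most $K(N_1^3+N_2^3+N^3)g^{q+1}/24\le2^qKN^{2-q}R^{q+1}$.

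(ii) For $q>2$, apply (i) with $N=t+1$.

For any $q$, give the single neuron the index $0$. Place it at $z+\frac t{t+1}se$ and the cluster at $z-\frac1{t+1}se$, where $z$ is the mean and $s$ runs from $R$ to $0$. Then
\[
\Big|\frac{d\ell_0}{ds}\Big|=\frac1{t+1}\Big|\sum_{j=1}^te\cdot(\nabla_0\ell_0-\nabla_j\ell_0)\Big|\le Ks^q .
\]
This settles the case $q<2$ and the case $t=1$.

Let $q=2$ and fix $\epsilon>0$. We show by induction on $s\ge0$ that if $t\ge2^s$ and $R=s\epsilon$, then the cost is at most $140Ks\epsilon^3$. The case $s=0$ is trivial. For $s\ge1$, make three moves, each of which preserves the mean.
\begin{itemize}[noitemsep,topsep=0pt,leftmargin=14pt]
\item Advance $t_1=\lfloor t/2\rfloor\ge2^{s-1}$ neurons of the cluster by $\epsilon$ toward the single neuron, and move the rest back by $\epsilon t_1/(t-t_1)\le\epsilon$. This reverses a merge, so by (i) it costs at most $4K(2\epsilon)^3$.
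\item Merge the advanced part with the single neuron, using the induction hypothesis. This advances that part by a further $(s-1)\epsilon/(t_1+1)\le\epsilon$.
\item Merge the result with the rest, at cost at most $4K(3\epsilon)^3$.
\end{itemize}
Since $4(8+27)=140$, the induction is complete. For $t\ge2$, take $s=\lfloor\log_2t\rfloor$ and $\epsilon=R/s$. The cost is at most $140KR^3/s^2\le CK\lambda_2(t)R^3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flatformal}, part 1]
Since $\ell(\theta)\le\ell(0)$, we have $\|\theta\|^2\le B/\gamma$. Let $S$ be a set of neurons in a closed ball of radius $\rho$, with mean $\bar\theta$. Merge them by adding one at a time to a growing cluster, which stays in the ball. By Lemma~\ref{lem:merge}(ii) this costs at most $C_1KH_q(|S|)\rho^{q+1}$. The penalty drops by $\gamma\sum_{i\in S}\|\theta_i-\bar\theta\|^2$. Global minimality therefore gives
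\begin{equation}\label{eq:var}
\gamma\sum_{i\in S}\|\theta_i-\bar\theta\|^2\le C_1KH_q(|S|)\rho^{q+1}.
\end{equation}

Choose one representative for each of the $m$ distinct values. For $s\ge0$ with $2^s+1\le m$, let $\rho_s>0$ be the least radius of a closed ball containing $2^s+1$ representatives. Then every open ball of radius $\rho_s$ contains at most $2^s$ of them.

Apply \eqref{eq:var} to a set $S$ of $2^s+1$ representatives attaining $\rho_s$. For $s\ge1$, at least $2^{s-1}$ of them are at distance at least $\rho_{s-1}$ from $\bar\theta$. For $s=0$, the sum in \eqref{eq:var} equals $2\rho_0^2$. Also $H_q(2^s+1)\le2H_q(2^s)$. With the convention $\rho_{-1}=\rho_0$, we obtain
\[
\rho_s^{q+1}\ge E_s\rho_{s-1}^2,\qquad E_s:=\frac{\gamma2^s}{4C_1KH_q(2^s)} .
\]
We claim that $\rho_s^{q-1}\ge\kappa E_s$, where $\kappa=2^{-2/(q-1)}$. This is clear for $s=0$. Since $E_{s-1}\ge E_s/2$, the induction step is
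\[
\rho_s^{q+1}\ge E_s(\kappa E_s/2)^{2/(q-1)}=(\kappa E_s)^{(q+1)/(q-1)} .
\]

Now choose $s$ with $m/4<2^s\le m/2$. At least $m/2$ representatives have norm at least $\rho_s$, so $\rho_s^2\le2B/(\gamma m)$. Hence
\[
\frac{\kappa\gamma m}{16C_1KH_q(m)}\le\rho_s^{q-1}\le\Big(\frac{2B}{\gamma m}\Big)^{(q-1)/2},
\]
which is $X\le C$.
\end{proof}

\begin{proof}[Proof of part 2]
Suppose that $\theta_1\ne\theta_2$ at a global minimum. Stationarity gives $\nabla_i\ell_0=-2\gamma\theta_i$, so \eqref{eq:flat} implies $\|\theta_1-\theta_2\|\ge\delta:=(2\gamma/K)^{1/(q-1)}$.

Put $R^2=B/\gamma$. All neurons have norm at most $R$, and $t\ge k/2-2$ of the neurons $3,\dots,k$ have norm at most $R\sqrt{2/k}$. Merge these $t$ neurons, and then absorb neurons $1$ and $2$. The penalty drops by at least $\gamma\delta^2/2$. Since $H_q(t)\le k$, the cost is at most $CKR^{q+1}(k^{(1-q)/2}+\lambda_q(t))$. For $q\ge2$ this tends to $0$ as $k\to\infty$, which contradicts minimality for large $k$.
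\end{proof}

\subsection{The Lower Bound}

Let $G(u)=\int_{u_0}^uv^{-2/q}dv$, with $u_0=0$ if $q>2$ and $u_0=1/2$ if $q\le2$. In each of the three cases in the definition of $\lambda_q$, we have $G(t)^q\le C/\lambda_q(t)$ for integers $t\ge1$. Put $\epsilon_t=1/(32G(t))$.

For a probability vector $p\in\R^N$ with sorted entries $p_{(1)}\ge\dots\ge p_{(N)}$, and for $x\in\R^N$, define
\begin{align*}
\Omega_t(p)&=\epsilon_t\sum_{i=1}^NG(\min\{i,t\})\,p_{(i)}+\epsilon_t\sum_{i=1}^N\int_0^{p_i}G\Big(\frac t{1+ts}\Big)ds,\\
M_t(x)&=\max_p\,\{p\cdot x+\Omega_t(p)\}.
\end{align*}
By the rearrangement inequality, the first sum in $\Omega_t$ is a minimum of linear functions of $p$, so it is concave. The second sum is strictly concave. Hence the maximizer $p(x)$ is unique and continuous in $x$, and $M_t$ is a symmetric $C^1$ function with $\nabla M_t(x)=p(x)$.

\begin{lemma}\label{lem:softmax}
Write $p=p(x)$.
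\begin{enumerate}[label=(\roman*),noitemsep,topsep=0pt]
\item $\max_jx_j\le M_t(x)\le\max_jx_j+\frac1{16}$. If $p_j>0$, then $x_j\ge M_t(x)-\frac18$.
\item If $p$ has fewer than $t$ nonzero entries, then $|p_j-p_l|\le C|x_j-x_l|^q/\lambda_q(t)$ for all $j,l$.
\item If $q>2$, then $M_t(x)$ is nonincreasing in $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) All values of $G$ that occur in $\Omega_t$ lie in $[0,G(t)]$. So $0\le\Omega_t\le1/16$, which gives the first statement. For the same reason, transferring mass $\eta$ between two coordinates changes $\Omega_t$ by at most $\eta/16$. Transferring mass to a largest coordinate of $x$ then shows that $p_j>0$ implies $x_j\ge\max_lx_l-1/16$.

(ii) Sort so that $x_1\ge\dots\ge x_N$. By symmetry of $\Omega_t$ and uniqueness of the maximizer, $p_1\ge\dots\ge p_N$. Suppose that $p_i>p_{i+1}$. Then $i+1\le t$ and $p_i\le1/i$. A small transfer of mass from $i$ to $i+1$ preserves the order and cannot increase the objective. Therefore
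\[
x_i-x_{i+1}\ge\epsilon_t\big(G(i+1)-G(i)\big)+\epsilon_t\int_{p_{i+1}}^{p_i}(s+1/t)^{2/q-2}ds .
\]
The first term is at least $\epsilon_t(2i)^{-2/q}$. Since $s+1/t\le2/i$, the second is at least $\epsilon_t(i/2)^{2-2/q}(p_i-p_{i+1})$. Multiplying the $(q-1)$-th power of the first bound by the second gives
\[
(x_i-x_{i+1})^q\ge\epsilon_t^q\,4^{2/q-2}(p_i-p_{i+1}).
\]
This also holds when $p_i=p_{i+1}$. Sum over consecutive indices, using $\sum_ig_i^q\le(\sum_ig_i)^q$ for $g_i\ge0$ and $\epsilon_t^{-q}\le C/\lambda_q(t)$.

(iii) For $q>2$ we have $\epsilon_tG(u)=\frac1{32}(u/t)^{1-2/q}$. Both $\min\{i,t\}/t$ and $1/(1+ts)$ are nonincreasing in $t$, so $\Omega_t$ is too.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flatformal}, part 3]
Let $n=m$ and $k\ge m$, with $k=m$ if $q\ge2$. Let $e_1,\dots,e_m$ be the standard basis, and put $\theta^*=(e_1,\dots,e_m,0,\dots,0)$. Fix a smooth nonincreasing function $\omega$ that equals $1$ on $(-\infty,\frac14]$ and $0$ on $[\frac12,\infty)$.

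\emph{Step 1: a smooth count of defects.} Define the symmetric $C^1$ function
\[
D_t(\theta)=m-\sum_{i=1}^k\sum_{a=1}^m\omega\big(8\|\theta_i-e_a\|\big)\;\omega\Big(M_t\big((\theta_j\cdot e_a)_{j\ne i}\big)\Big).
\]
Say that neuron $i$ is \emph{seated} at $a$ if $\|\theta_i-e_a\|\le\frac1{16}$ and $\theta_j\cdot e_a\le\frac12$ for all $j\ne i$. If $i$ is not seated at $a$, the $(i,a)$ term vanishes near $\theta$, by Lemma~\ref{lem:softmax}(i). Each $i$ and each $a$ occurs in at most one seated pair, and seated neurons are pairwise distinct. The number $S$ of seated neurons therefore satisfies
\begin{equation}\label{eq:seated}
m-D_t(\theta)\le S\le m(\theta).
\end{equation}
Also $D_t(\theta^*)=0$, because $M_t(0)\le\frac1{16}$.

\emph{Step 2: flatness of $D_t$.} Suppose either that $t=k$, or that $k=m$ and $D_t(\theta)<t$. We claim that, for $j\ne l$,
\begin{equation}\label{eq:Dflat}
\|\nabla_jD_t(\theta)-\nabla_lD_t(\theta)\|\le\frac C{\lambda_q(t)}\|\theta_j-\theta_l\|^q .
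\end{equation}
A seated pair $(i,a)$ with $i\notin\{j,l\}$ contributes a multiple of $e_a$ of length at most $|\omega'(M_t)|\,|p_j-p_l|$. Suppose that $\omega'(M_t)\ne0$, so that $M_t>\frac14$. We check that $p$ has fewer than $t$ nonzero entries.
\begin{itemize}[noitemsep,topsep=0pt,leftmargin=14pt]
\item If $t=k$, this holds because $p$ has only $k-1$ entries.
\item In the other case, Lemma~\ref{lem:softmax}(i) shows that every neuron in the support of $p$ has $a$-th coordinate above $\frac18$. It cannot be seated at any $b\ne a$, and $a$ is taken by $i$. By \eqref{eq:seated}, the number of unseated neurons is $m-S\le D_t<t$.
\end{itemize}
By Lemma~\ref{lem:softmax}(ii), the contribution has length at most $C|(\theta_j-\theta_l)\cdot e_a|^q/\lambda_q(t)$. These contributions are orthogonal for different $a$, and $(\sum_a|z_a|^{2q})^{1/2}\le\|z\|^q$. So their sum obeys \eqref{eq:Dflat}.

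At most two seated pairs have $i\in\{j,l\}$. Each contributes at most $C$, and the existence of one forces $\|\theta_j-\theta_l\|\ge\frac7{16}$. Since $\lambda_q\le1$, this proves \eqref{eq:Dflat}.

\emph{Step 3: summing over scales.} Define
\[
f=m\lambda_q(k)\,\omega(D_k/m)\quad(q\le2),\qquad
f=\sum_{t\in\{1,2,4,\dots\},\ t\le m}t\lambda_q(t)\,\omega(D_t/t)\quad(q>2).
\]
In the second case, the term indexed by $t$ has nonzero gradient only where $t/4<D_t<t/2$. At such a point, Lemma~\ref{lem:softmax}(iii) gives $D_{t'}\le D_t<t'/4$ for all $t'\ge2t$. So at most one term has nonzero gradient at any point. In both cases, \eqref{eq:Dflat} shows that $f$ is $(q,C)$-flat.

Moreover $0\le f\le A:=f(\theta^*)$, and $A\ge cH_q(m)$. For $q<2$ this is immediate. For $q=2$ it is the estimate $\sum_{t\le m}\log^{-2}(2t)\le Cm\log^{-2}(2m)$. For $q>2$ it follows by grouping the terms of $H_q$ dyadically. Finally, if $m(\theta)\le m/2$, then \eqref{eq:seated} gives $D_t\ge m/2$ for all $t$, and so $f(\theta)=0$.

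\emph{Step 4: the loss.} Put $R^2=B/(2\gamma m)$ and $\ell_0(\theta)=B(1-f(\theta/R)/A)$. This loss takes values in $[0,B]$, so it has budget $B$ and $\ell$ attains its minimum. Its flatness constant is at most $CB/(AR^{q+1})\le CKX$, which is at most $K$ when $X\le c$. We have $\ell(R\theta^*)=B/2$, whereas $\ell(\theta)\ge B$ whenever $m(\theta)\le m/2$.
\end{proof}

\subsection{Formal Statement of Theorem~\ref{thm:gated}}

Let the data have any distribution, empirical or not. Let $h\in\R^d$ be the input of the layer, and let $\mathcal H$ be the Hilbert space of square-integrable $\R^{d'}$-valued functions of the data. We assume the following.
\begin{itemize}[noitemsep,topsep=0pt,leftmargin=14pt]
\item $\E|w\cdot h|^6\le\mu\|w\|^6$ for all $w\in\R^d$.
\item $\sigma\in C^2(\R)$, $\sigma(0)=0$, and $|\sigma'|,|\sigma''|\le\mu$.
\item $\ell_0(\theta)=F(\sum_i\phi_i)$, with $\phi_i$ as in \eqref{eq:glu}, where $F:\mathcal H\to[0,\infty)$ has an $L$-Lipschitz gradient. It need not be convex.
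\end{itemize}

\begin{theorem}
Let $0<\gamma\le1$, and let $\theta$ be a local minimum of $\ell$ with $\ell(\theta)\le B$. There are $c,C>0$, depending only on $\mu,L,B$, such that:
\begin{enumerate}[noitemsep,topsep=0pt,leftmargin=14pt]
\item At most $C\gamma^{-5/3}$ neurons are nonzero, and $\|\theta_i-\theta_j\|\ge c\gamma^4$ for all $i\ne j$ unless $\theta_i=\theta_j=0$.
\item If $\theta$ is a global minimum, at most $C\gamma^{-3/2}$ neurons are nonzero.
\end{enumerate}
Conversely, let $\sigma'(0)\ne0$. For all small $\gamma$ there is a task, with $\mu,L,B$ independent of $\gamma$, on which every global minimum of every wide enough layer has $\Omega(\gamma^{-3/2})$ distinct neurons.
\end{theorem}

\begin{proof}
Let $f=\sum_i\phi_i$ and $g=\nabla F(f)$. Smoothness gives
\begin{equation}\label{eq:smooth}
F(f+\xi)\le F(f)+\langle g,\xi\rangle+\tfrac L2\|\xi\|^2 .
\end{equation}
Taking $\xi=-g/L$ shows that $\|g\|^2\le2LB$. Also $\|\theta\|^2\le B/\gamma$.

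A nonzero neuron has $u_i,v_i,w_i\ne0$, since otherwise shrinking it would lower the penalty and leave $f$ unchanged. Rescaling $(u_i,v_i)$ to $(\tau u_i,v_i/\tau)$ shows that $\|u_i\|=\|v_i\|=:a_i$. Put $b_i=\|w_i\|$ and $\phi_i'=u_i(v_i\cdot h)\sigma'(w_i\cdot h)(w_i\cdot h)$. By H\"older's inequality, $\|\phi_i\|,\|\phi_i'\|\le Ca_i^2b_i$.

\emph{Part 1.} Fix a nonzero neuron $i$ and real numbers $s,t_1,\dots,t_k$. For small $|\eta|$, multiply each $(u_j,v_j)$ by $\sqrt{1+\eta t_j}$, and multiply $w_i$ by $1+\eta s$. By Taylor's theorem and H\"older's inequality, $f$ changes by
\[
\xi=\eta\sum_jt_j\phi_j+(1+\eta t_i)(\eta s\phi_i'+r),\qquad\|r\|\le C\eta^2s^2a_i^2b_i^2 .
\]
The penalty changes by $2\gamma\eta\sum_jt_ja_j^2+\gamma b_i^2(2\eta s+\eta^2s^2)$. By local minimality, the resulting upper bound from \eqref{eq:smooth} on the change of $\ell$ is nonnegative. Its terms of order $\eta$ must therefore vanish:
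\begin{equation}\label{eq:first}
\langle g,\phi_j\rangle=-2\gamma a_j^2,\qquad\langle g,\phi_i'\rangle=-2\gamma b_i^2 .
\end{equation}
In particular $2\gamma a_i^2\le Ca_i^2b_i$, so $b_i\ge c\gamma$. For $t_i=1$, the terms of order $\eta^2$ give
\[
0\le-2\gamma b_i^2s+Q_ib_i^2s^2+L\Big\|\sum_jt_j\phi_j\Big\|^2,\qquad Q_i:=\gamma+C(a_i^2+a_i^4).
\]
Choosing $s=\gamma/Q_i$, we find that for all $(t_j)_{j\ne i}$,
\begin{equation}\label{eq:indep}
L\Big\|\phi_i+\sum_{j\ne i}t_j\phi_j\Big\|^2\ge\frac{\gamma^2b_i^2}{Q_i}.
\end{equation}

With these $t_j$ equal to $0$, we get $\gamma^2\le Ca_i^4(\gamma+a_i^2+a_i^4)$. Hence $a_i^2\ge c\gamma^{2/3}$, and the count follows from $\|\theta\|^2\le B/\gamma$.

Next take one $t_j=-1$ and the others $0$. Since $Q_i\le C\gamma^{-2}$ and $b_i\ge c\gamma$, \eqref{eq:indep} gives $\|\phi_i-\phi_j\|\ge c\gamma^3$. Changing the three factors of \eqref{eq:glu} one at a time gives $\|\phi_i-\phi_j\|\le C\gamma^{-1}\|\theta_i-\theta_j\|$. This proves the separation.

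\emph{Part 2.} By \eqref{eq:smooth} and \eqref{eq:first}, setting a nonzero neuron $i$ to zero changes $\ell$ by at most
\[
2\gamma a_i^2+\tfrac L2\|\phi_i\|^2-\gamma(2a_i^2+b_i^2)\le(Ca_i^4-\gamma)b_i^2 .
\]
At a global minimum this forces $a_i^2\ge c\gamma^{1/2}$, and the count follows.

\emph{Converse.} Let $h=(1,z)$ with $z$ uniform on $\{\pm1\}^m$, so that $\E|w\cdot h|^6\le15\|w\|^6$. Let $F(f)=\E\|f-z/\sqrt m\|^2$. Then $L=2$, and global minima have $\ell\le\ell(0)=1$.

For large $m$ there is $r=O(m^{-1/6})$ with $r^2|\sigma(r)|=m^{-1/2}$. The $m$ neurons with $u_i=\pm re_i$, $v_i\cdot h=rz_i$ and $w_i\cdot h=r$ fit the target exactly. Their objective is $3\gamma mr^2=O(\gamma m^{2/3})$. This is at most $1/2$ for $m=\lfloor c_\sigma\gamma^{-3/2}\rfloor$, with $c_\sigma>0$ small enough.

The outputs of any layer lie in a subspace of dimension at most $m(\theta)$, so $F\ge1-m(\theta)/m$. Hence for $k\ge m$, every global minimum has $m(\theta)\ge m/2$.
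\end{proof}

\subsection{Formal Statement of Theorem~\ref{thm:tanh}}

\begin{theorem}
Let $x$ be uniform on the unit circle of $\R^2$, let $0<\gamma<1/2$, and let
\[
\ell(\theta)=\E\Big\|\sum_{j=1}^ku_j\tanh(w_j\cdot x)-x\Big\|^2+\gamma\|\theta\|^2,\qquad\theta_j=(u_j,w_j)\in\R^2\times\R^2 .
\]
There are $k_0$ and $C$, depending only on $\gamma$, such that for $k\ge k_0$ every global minimum has $m(\theta)=k$ and $\max_j\|\theta_j\|\le Ck^{-1/2}$.
\end{theorem}

\begin{proof}
Throughout, constants depend only on $\gamma$, and $k$ is large. Identify $\R^2$ with $\mathbb C$. Write $x=e^{\ii\psi}$, $w_j=r_je^{\ii\vartheta_j}$ with $r_j\ge0$, and $u_j=z_je^{\ii\vartheta_j}$. Expand
\[
\tanh(r\cos\psi)=\sum_{\nu\ \rm odd}s_\nu(r)e^{\ii\nu\psi}.
\]
Here $s_\nu=s_{-\nu}$ is real, and $|s_\nu|,|s_\nu'|\le1$. The network has Fourier coefficients
\[
f_\nu=\sum_jz_js_\nu(r_j)e^{\ii(1-\nu)\vartheta_j},\qquad\nu\text{ odd}.
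\]

\emph{Step 1: the size of $s_\nu$.} We have $\tanh y=\sum_{l\ge0}2\,\mathrm{Re}\,(y-\ii p_l)^{-1}$ for real $y$, where $p_l=\pi(l+\frac12)$. With $\rho_l=r/(p_l+\sqrt{p_l^2+r^2})$, the Poisson kernel expansion reads
\[
\frac1{r\cos\psi-\ii p_l}=\frac{\ii}{\sqrt{p_l^2+r^2}}\sum_{\nu\in\mathbb Z}(-\ii\rho_l)^{|\nu|}e^{\ii\nu\psi}.
\]
So $|s_\nu(r)|=\sum_l2\rho_l^{|\nu|}/\sqrt{p_l^2+r^2}$ for odd $\nu$. For $0\le r\le1$ this gives
\begin{equation}\label{eq:coef}
(r/4)^{|\nu|}\le|s_\nu(r)|\le r^{|\nu|}.
\end{equation}
The lower bound comes from the term $l=0$. The upper bound uses $\rho_l\le r$ and $s_1(r)\le r$.

\emph{Step 2: a sum of nonnegative terms.} The function $s_1(r)=\E[\tanh(r|\cos\psi|)\,|\cos\psi|]$ is bounded, increasing and strictly concave on $[0,\infty)$. Near $0$ it is odd and analytic, with $s_1(r)=r/2-r^3/8+O(r^5)$. Put $P(t)=s_1(\sqrt t)^2$, so that $P(t)=t/4-t^2/8+O(t^3)$. Then $P'(r^2)=s_1'(r)\,s_1(r)/r$ decreases strictly from $1/4$ to $0$.

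Since $\gamma<1/2$, there is a unique $t_*>0$ with
\[
\gamma+kP(t_*)=\sqrt{P'(t_*)} .
\]
As $k\to\infty$, we have $t_*\to0$ and $kP(t_*)\to\frac12-\gamma$. Put $b=P'(t_*)^{-1/2}$, $r_*=\sqrt{t_*}$ and $z_*=bs_1(r_*)$. Then $b\to2$, both $r_*$ and $z_*$ are of order $k^{-1/2}$, and $kz_*s_1(r_*)=1-\gamma b$.

Let $V(t)=t-b^2P(t)$. This function is convex, $V'(t_*)=0$, and $V''\ge c$ on a fixed neighborhood of $0$. Hence $V(t)-V(t_*)\ge c\min\{|t-t_*|^2,1\}$ for $t\ge0$. Parseval's identity and completing squares give
\begin{equation}\label{eq:sos}
\begin{aligned}
\ell(\theta)-\ell_*={}&|f_1-1+\gamma b|^2+\sum_{\nu\ne1}|f_\nu|^2\\
&+\gamma\sum_j|z_j-bs_1(r_j)|^2+\gamma\sum_j\big(V(r_j^2)-V(t_*)\big),
\end{aligned}
\end{equation}
where $\ell_*=2\gamma b-\gamma^2b^2+\gamma kV(t_*)$.

\emph{Step 3: a competitor.} Take $z_j=z_*$, $r_j=r_*$ and $\vartheta_j=\pi j/k$. Every term in \eqref{eq:sos} vanishes except the $|f_\nu|^2$ with $\nu\ne1$ and $\nu\equiv1\pmod{2k}$. These have $|\nu|\ge2k-1$. By \eqref{eq:coef}, their sum is at most $\eta^2$, where $\eta:=Ckr_*^{2k}$.

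At a global minimum, every term of \eqref{eq:sos} is therefore at most $\eta^2$. It follows that
\[
|f_\nu|\le\eta\quad(\nu\ne1),\qquad|r_j-r_*|+|z_j-z_*|\le C\eta/r_* .
\]
In particular, $w_j\ne0$ and $\|\theta_j\|\le Ck^{-1/2}$ for every $j$.

\emph{Step 4: the directions are distinct.} Let $N=\lfloor3k/4\rfloor$ and $1\le l\le N$. Replacing $(z_j,r_j)$ by $(z_*,r_*)$ in $f_{1-2l}$ gives
\[
z_*|s_{2l-1}(r_*)|\,\Big|\sum_je^{2\ii l\vartheta_j}\Big|\le Ck\eta/r_* .
\]
By \eqref{eq:coef},
\[
\Big|\sum_je^{2\ii l\vartheta_j}\Big|\le Ck^3r_*^{2k}(4/r_*)^{3k/2}=Ck^3(64r_*)^{k/2}\le\frac1k .
\]
The Fej\'er kernel $\Phi(y)=\sum_{|l|<N}(1-|l|/N)e^{\ii ly}$ is nonnegative, and $\Phi(0)=N$. For every $i$, the last bound gives
\[
\sum_{j=1}^k\Phi(2\vartheta_j-2\vartheta_i)\le k+2N/k<2N .
\]
If $w_j=w_i$ for some $j\ne i$, two terms on the left would equal $N$, a contradiction. So all $k$ neurons are distinct.
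\end{proof}

\end{document}
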